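# Generic Universal Duality in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint operator has "universal duality" if the conic program it defines has the same optimal value as its dual for every linear objective and every right-hand side. Schurr, Tits and O'Leary proved that in finite dimensions, for pointed cones with interior, this property is both topologically and metrically generic. In infinite dimensions the most common cones have no interior, and even linear programs have duality gaps.

We settle both genericness questions for bounded operators between separable Hilbert spaces, with arbitrary nonzero closed convex cones for the variables and the multipliers. (i) Universal duality *always* holds on a set of operators that is open and dense in norm. (ii) It holds almost everywhere, in the sense of prevalence, if and only if either neither cone contains a weakly null sequence of unit vectors, or one of the cones is "thin". A cone is thin if its dual comes arbitrarily close in angle to every subspace of sufficiently high dimension. In all remaining cases, the operators that admit a duality gap contain a translate of every compact set. Thus the two notions of genericness disagree for linear, second-order cone and semidefinite programs with infinitely many variables and equality constraints. Finally, we show that (i) can fail in nonseparable Hilbert spaces and in separable reflexive Banach spaces.

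**Keywords.** Infinite-dimensional conic optimization, constraint qualification, duality gap, universal duality, generic property, prevalence.

## 1 Introduction and background

Duality theorems for conic programs usually rest on an interior point of the cone. In infinite dimensions such a point is often unavailable. The nonnegative cones of $\ell^2$ and $L^2(0,1)$ have empty interior, as does the cone of positive semidefinite Hilbert–Schmidt operators on $\ell^2$. Duality gaps occur already for linear programs; see [3, 20]. Substitutes for Slater's condition include Robinson's condition [18] and quasi relative interiors [4], and recent versions of Farkas' Lemma are given in [11, 16]. These results concern a given problem. They do not say how common the well-behaved problems are.

In finite dimensions, Schurr, Tits and O'Leary [19] answered that question in a strong form. They say that *universal duality* holds for a constraint matrix and a cone if the duality gap is zero for all objectives and right-hand sides. For pointed cones with interior, they proved that this property fails only on a closed set of matrices of Lebesgue measure zero. It is therefore generic in both the metric and the topological sense. Related results, also finite dimensional, concern closedness of linear images of cones [6], Slater's condition [8], and the probability of being close to an ill-posed problem [1].

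The argument of [19] does not carry over to infinite dimensions. One of its two alternative conditions for universal duality asks for an interior point, and density is deduced from a statement about Lebesgue measure.

In this work we determine what is true for bounded operators between separable Hilbert spaces. The variables lie in a cone $K$ and the multipliers in a cone $Q$. Both are arbitrary nonzero closed convex cones, and the whole operator may be perturbed. Our first main result, Theorem 4.9, is that *topological genericness needs no further assumption on the cones*. Every constraint operator can be changed by an arbitrarily small amount in norm so that no objective and no right-hand side produces a duality gap, and this property survives further small changes.

Our second main result, Theorem 4.5, identifies exactly the pairs of cones for which metric genericness holds. Here "almost everywhere" is understood in the sense of prevalence [7, 10]. Call a cone *anchored* if it contains no weakly null sequence of unit vectors. Call it *thin* if its dual cone makes an angle $o(1)$ with every $k$-dimensional subspace, uniformly as $k\to\infty$. Then universal duality is prevalent if and only if both cones are anchored or one of them is thin. For instance, with infinitely many equality constraints it is prevalent for the cone $\{(t,x)\in\mathbb R\times\ell^2 \mid \|x\|_1\le t\}$, but not for the cone $\{(t,x)\mid \|x\|_2\le t\}$.

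The closest infinite-dimensional results that we know are two special cases. When the cones are whole spaces, Theorem 4.9 is the classical density of the one-sided invertible operators [9]. When there is a single equality constraint, Theorem 4.5 amounts to the statement that the boundary of $K^*$ is Haar null. This follows from work of Matoušková [13], and the random series in our Lemma 4.3 is in the spirit of her construction. The cones that we call anchored are known as the duals of compactly epi-Lipschitzian cones [5]. Thinness is a conic analogue of finite strict singularity of operators, and it enters the proof through Dvoretzky's theorem.

The paper is organized as follows. Section 2 fixes notation and collects three lemmas. Section 3 characterizes universal duality in Hilbert space and introduces the two classes of cones. Section 4 contains the two genericness theorems, with one construction deferred to the appendix. Section 5 applies them to standard cones and to a control problem. Section 6 shows that the hypotheses on the spaces cannot simply be dropped, and Section 7 concludes.

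## 2 Notation and preliminaries

All spaces are real. For Hilbert spaces $X$ and $Y$, we write $\mathcal B(X,Y)$ for the bounded operators from $X$ to $Y$, with the operator norm. The closed unit ball of $X$ is $B_X$, the orthogonal projection onto a closed subspace $V$ is $P_V$, and $y\otimes v$ is the operator $x\mapsto\langle v,x\rangle y$. The standard basis of $\ell^2$ is $(e_k)$, and $a^+$, $a^-$ are the positive and negative parts of a sequence $a$.

The word *cone* always means closed convex cone. The dual of a cone $C$ is $C^*=\{v\mid\langle v,x\rangle\ge0\ \forall x\in C\}$, and its lineality space is $\operatorname{lin}C=C\cap-C$. Note that $C^*\perp\operatorname{lin}C$ and $\operatorname{lin}C^*=C^\perp$. We set
$$h_C(v)=\max\{\langle v,x\rangle\mid x\in C,\ \|x\|\le1\}=\operatorname{dist}(-v,C^*).$$
The equality follows from Moreau's decomposition. The function $h_C$ is nonnegative, sublinear and $1$-Lipschitz.

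Every separable Hilbert space $X$ admits a linear isometry $U:X\to\ell^2$ with
$$\|(Ux)^+\|=\|x\|/\sqrt2\qquad\text{for all }x. \tag{1}$$
In orthonormal coordinates, take $Ux=(x_1,-x_1,x_2,-x_2,\dots)/\sqrt2$.

**Lemma 2.1.** *If $C$ is a cone in a separable Hilbert space, then some $w\in C^*$ is strictly positive on $C\setminus\operatorname{lin}C$.*

*Proof.* Let $(w_k)$ be dense in the unit ball of $C^*$, and put $w=\sum_k2^{-k}w_k$. If $x\in C$ and $\langle w,x\rangle=0$, then $x\perp C^*$, so $x\in\operatorname{lin}C$. ■

**Lemma 2.2.** *Every weakly null sequence of unit vectors in a cone $C\subseteq Y$ has a subsequence $(y_k)$ for which there are $J,H\in\mathcal B(\ell^2,Y)$ with*
$$Je_k=y_k,\qquad J(\ell^2_+)\subseteq C,\qquad H^*J=I,\qquad\|J\|\le2,\qquad\|H\|\le2 .$$

*Proof.* Choose the subsequence so that $\sum_{i\ne j}|\langle y_i,y_j\rangle|\le1/2$. Then $Je_k=y_k$ defines an operator with $\|J^*J-I\|\le1/2$. Put $H=J(J^*J)^{-1}$. ■

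We also use Milman's form of Dvoretzky's theorem; see [15, Section 2].

**Lemma 2.3.** *For every positive integer $d$ and every $\delta>0$ there is an $n$ with the following property. Each $1$-Lipschitz function on the unit sphere of $\mathbb R^n$ is within $\delta$ of its mean on the unit sphere of some $d$-dimensional subspace.*

## 3 Universal duality in Hilbert space

Given $A\in\mathcal B(X,Y)$, cones $K\subseteq X$ and $Q\subseteq Y$, and data $b\in Y$ and $f\in X$, consider the dual pair
$$v_P=\inf_x\{\langle f,x\rangle\mid Ax-b\in Q^*,\ x\in K\},\tag{2}$$
$$v_D=\sup_y\{\langle b,y\rangle\mid f-A^*y\in K^*,\ y\in Q\}.\tag{3}$$
As usual $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$, and weak duality gives $v_P\ge v_D$. The *standard form*, with constraints $Ax=b$ and $x\in K$, is the case $Q=Y$. Free variables with both equality and conic constraints correspond to $K=X$, with $Q$ the product of a space and a cone.

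**Assumption 3.1.** *Except in Section 6, $X$ and $Y$ are separable Hilbert spaces, of finite or infinite dimension, and $K$ and $Q$ are nonzero cones.*

The following two quantities are used throughout:
$$\boxed{\ \alpha(A)=\inf_{x\in K,\ \|x\|=1}h_Q(-Ax),\qquad\beta(A)=\inf_{y\in Q,\ \|y\|=1}h_K(A^*y).\ }$$
They are Renegar's distances to infeasibility [17], in the symmetric form used in [2]. Both are $1$-Lipschitz in $A$, and $h_Q(-Ax)=\operatorname{dist}(Ax,Q^*)$. The substitution
$$(A,K,Q,b,f)\ \longmapsto\ (-A^*,Q,K,-f,-b)\tag{4}$$
exchanges $\alpha$ with $\beta$ and replaces $(v_P,v_D)$ by $(-v_D,-v_P)$.

### 3.1 Universal duality

**Definition 3.2** (after [19]). *Universal duality* holds for $(A,K,Q)$ if $v_P=v_D$, as extended real numbers, for all $b$ and $f$. We write $\Sigma$ for the set of $A\in\mathcal B(X,Y)$ for which it fails.

The next lemma is standard; compare [17, 18]. We include a proof for completeness.

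**Lemma 3.3.** *We have $\beta(A)>0$ if and only if $A(K)-Q^*=Y$, that is, if and only if (2) is feasible for every $b$. In that case $v_P=v_D$ for all $b$ and $f$, and $v_D$ is attained when finite.*

*Proof.* The set $W=A(K\cap B_X)-Q^*$ is convex. It is closed because $A(K\cap B_X)$ is weakly compact. Its support function is $h_K(A^*y)$ for $y\in Q$, and $+\infty$ otherwise. Hence $rB_Y\subseteq W$ if and only if $r\le\beta(A)$. Also $A(K)-Q^*=\bigcup_n nW$. By Baire's theorem and convexity, this union is $Y$ if and only if $0\in\operatorname{int}W$. This proves the equivalence.

Suppose that $\beta(A)>0$. Fix $f$ and write $v(b)$ for $v_P$. The function $v$ is subadditive and positively homogeneous, and $v(b)\le\|f\|\|b\|/\beta(A)$. If $v(b)=-\infty$, then $v_D=-\infty$ by weak duality. If $v(b)$ is finite, then $v$ is finite everywhere by subadditivity. The Hahn–Banach theorem then gives $y\in Y$ with $\langle\cdot,y\rangle\le v$ and $\langle b,y\rangle=v(b)$. For $x\in K$ and $q\in Q^*$ we have
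$$\langle Ax-q,y\rangle\le v(Ax-q)\le\langle f,x\rangle .$$
So $y$ is feasible for (3), and $v_D=v_P$. ■

**Theorem 3.4.** *Universal duality holds for $(A,K,Q)$ if and only if $\alpha(A)>0$ or $\beta(A)>0$. In particular, $\Sigma$ is closed.*

*Proof.* Sufficiency follows from Lemma 3.3 and (4). If $\alpha(A)=\beta(A)=0$, the same two facts give a $b$ for which (2) is infeasible and an $f$ for which (3) is infeasible. Then $v_P=+\infty$ and $v_D=-\infty$. ■

### 3.2 Singular sequences and two classes of cones

A *primal null vector* of $A$ is a nonzero $x\in K$ with $Ax\in Q^*$. A *dual null vector* is a nonzero $y\in Q$ with $\langle Ax,y\rangle\le0$ for all $x\in K$.

In infinite dimensions, $\alpha$ and $\beta$ can vanish in the absence of null vectors. By analogy with Weyl's sequences in spectral theory, a *singular primal sequence* is a weakly null sequence of unit vectors $x_k\in K$ with $h_Q(-Ax_k)\to0$. A *singular dual sequence* is a weakly null sequence of unit vectors $y_k\in Q$ with $h_K(A^*y_k)\to0$. Compact operators send weakly null sequences to norm null ones. Therefore *a compact perturbation of $A$ has the same singular sequences as $A$*.

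**Lemma 3.5.** *Suppose that $A$ has no singular primal sequence.*

(a) *We have $\alpha(A)=0$ if and only if $A$ has a primal null vector.*

(b) *There are $\delta>0$ and $f_1,\dots,f_r\in X$ such that $\max_l\langle f_l,x\rangle\ge1$ for every unit vector $x\in K$ with $h_Q(-Ax)\le\delta$.*

*Proof.* (a) A null vector clearly forces $\alpha(A)=0$. Conversely, if $\alpha(A)=0$, take a weakly convergent minimizing sequence. Its limit $x$ is nonzero by hypothesis. Since cones are weakly closed, $x\in K$ and $Ax\in Q^*$.

(b) Let $(u_i)$ be dense in $X$. If (b) fails, apply its negation to $\delta=1/k$ and the vectors $\pm ku_1,\dots,\pm ku_k$. This gives a unit vector $x_k\in K$ with $h_Q(-Ax_k)\le1/k$ and $|\langle u_i,x_k\rangle|<1/k$ for $i\le k$. The sequence $(x_k)$ is singular, a contradiction. ■

For a cone $C$ and a positive integer $k$, define
$$s_k(C)=\sup_{\dim V=k}\ \min_{v\in V,\ \|v\|=1}h_C(v),$$
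where $V$ ranges over subspaces, and $s_k(C)=0$ if there are none of dimension $k$. Since $V=-V$, one may replace $h_C(v)$ by $\operatorname{dist}(v,C^*)$. The sequence $s_k(C)$ is nonincreasing.

**Definition 3.6.** A cone $C$ is *anchored* if it contains no weakly null sequence of unit vectors. It is *thin* if $s_k(C)\to0$.

An anchored cone $C$ has a finite-dimensional lineality space. By Lemma 3.5(b) with $A=0$, it also admits vectors $f_1,\dots,f_r$ with
$$\max_l\langle f_l,x\rangle\ge\|x\|\qquad\text{for all }x\in C.\tag{5}$$

**Lemma 3.7.** *Every thin cone is anchored.*

*Proof.* Suppose that $C$ is not anchored. Take $J,H$ from Lemma 2.2, and $U:\ell^2\to\ell^2$ as in (1). For $a$ in the range of $U$ we have $\langle Ha,Ja^+\rangle=\|a^+\|^2$, so
$$h_C(Ha)\ge\frac{\|a^+\|}2\ge\frac{\|Ha\|}{4\sqrt2}.$$
The range of $HU$ is infinite dimensional. Hence $C$ is not thin. ■

## 4 Generic properties of universal duality

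A Borel set $S\subseteq\mathcal B(X,Y)$ is *shy* if there is a random operator $E$, whose law is a compactly supported Borel probability measure, such that
$$\mathbb P(A+E\in S)=0\qquad\text{for every }A\in\mathcal B(X,Y).$$
The complement of a shy set is *prevalent* [10]. In finite dimensions, a Borel set is shy exactly when it has Lebesgue measure zero. A set that contains a translate of every compact set is not shy, since it contains a translate of the support of any candidate measure.

We call universal duality *metrically generic* if $\Sigma$ is shy, and *topologically generic* if the complement of $\Sigma$ is residual. Since $\Sigma$ is closed, the latter means that its complement is open and dense.

### 4.1 Metric genericness of universal duality

There are two distinct reasons for $\Sigma$ to be shy. The first is that the boundary of a finite-dimensional convex set is Lebesgue null, a fact also exploited in [8].

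**Lemma 4.1.** *If $K$ and $Q$ are anchored, then $\Sigma$ is shy.*

*Proof.* No operator has a singular sequence. By Lemma 3.5(a) and (4), every operator in $\Sigma$ therefore has both a primal and a dual null vector.

The spaces $N=\operatorname{lin}K$ and $N'=\operatorname{lin}Q$ are finite dimensional. By (4) we may assume that $\dim N\le\dim N'$. Take $w\in K^*$ as in Lemma 2.1. By (5), there is a finite-dimensional subspace $Y_0\subseteq Y$ to which no nonzero vector of $Q$ is orthogonal. Let
$$E=G+c\otimes w,$$
where $G$ and $c$ are independent and uniformly distributed in the unit balls of $\mathcal B(N,N')$ and $Y_0$. We extend $G$ by zero on $N^\perp$.

Fix $A$. For almost every $G$, the operator $A'=A+G$ is such that $P_{N'}A'$ is injective on $N$. Fix such a $G$, and consider the convex set
$$D=\{c\in Y_0\mid A'x+c\in Q^*\text{ for some }x\in K\text{ with }\langle w,x\rangle=1\}.$$
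Suppose that $B=A'+c\otimes w$ lies in $\Sigma$. Since $w\perp N$ and $Q^*\perp N'$, a primal null vector of $B$ cannot lie in $N$. It can thus be scaled so that $\langle w,x\rangle=1$, and so $c\in D$.

Let $y$ be a dual null vector of $B$. For any $c'\in D$, with corresponding point $x'$,
$$0\le\langle A'x'+c',y\rangle=\langle Bx',y\rangle+\langle c'-c,y\rangle\le\langle c'-c,y\rangle .$$
As $P_{Y_0}y\ne0$, the point $c$ lies on the boundary of $D$ in $Y_0$. This has probability zero, and Fubini's theorem completes the proof. ■

The second reason is specific to infinite dimensions. It rests on the following estimate.

**Lemma 4.2.** *Let $K$ be thin and let $\eta>0$. There are an integer $m$ and a random unit vector $a\in\mathbb R^m_+$ such that*
$$\mathbb E\,h_K(Ta)\le\eta\|T\|\qquad\text{for every linear map }T:\mathbb R^m\to X .$$

*Proof.* Put $\delta=\eta/6$. Choose $d$ with $s_d(K)<\delta$, and take $n$ from Lemma 2.3. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. Every linear contraction $S:\mathbb R^n\to X$ satisfies
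$$\mathbb E\,h_K(S\theta)\le2\delta.\tag{6}$$
Otherwise $h_K\circ S$ would exceed $\delta$ on the unit sphere of some $d$-dimensional subspace. The image of that subspace would have dimension $d$, with $h_K(v)\ge\delta\|v\|$ on it, contradicting $s_d(K)<\delta$.

Choose an integer $L\ge\delta^{-2}$ and put $m=nL$. Index the standard basis of $\mathbb R^m$ as $e_{i,l}$, with $i\le n$ and $l\le L$. Let $\pi_1,\dots,\pi_n$ be uniform on $\{1,\dots,L\}$, independent of each other and of $\theta$. Set
$$z=\sum_i\theta_ie_{i,\pi_i},\qquad a=z^++z^- .$$
Then $a$ is a nonnegative unit vector.

Let $\|T\|\le1$. Conditioning on $\pi$ and using (6) gives $\mathbb E\,h_K(Tz)\le2\delta$. Given $\theta$ and $z^+$, the conditional mean of $z^-$ is $L^{-1}\sum_{i,l}\theta_i^-e_{i,l}$, whose norm is at most $L^{-1/2}\le\delta$. Jensen's inequality therefore gives
$$\mathbb E\,h_K(Tz^+)\le\mathbb E\,h_K(Tz)+\delta\le3\delta .$$
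Since $z^-$ has the same law as $z^+$ and $h_K$ is subadditive, $\mathbb E\,h_K(Ta)\le6\delta$. ■

**Lemma 4.3.** *If $K$ is thin and $Q$ is not anchored, then $\{A\mid\alpha(A)=0\}$ is shy, and hence so is $\Sigma$.*

*Proof.* By Lemma 3.7, there are $f_1,\dots,f_r$ satisfying (5) on $K$. Take $J,H$ from Lemma 2.2 for the cone $Q$. For $j\ge1$ and $l\le r$, let $a_{jl}$ be independent random vectors as in Lemma 4.2, with $\eta=4^{-j}$. Place them on pairwise disjoint finite blocks of coordinates of $\ell^2$, and put
$$E=-\sum_{j\ge1}2^{-j}\sum_{l\le r}(Ha_{jl})\otimes f_l .$$
This is a norm continuous function on a product of finite-dimensional spheres, so its law has compact support.

Fix $A$ and $j$. Given a unit vector $x\in K$, choose $l$ with $\langle f_l,x\rangle\ge1$. The vector $Ja_{jl}$ lies in $Q$ and has norm at most $2$. Since $H^*J=I$ and the $a_{jl}$ are orthonormal,
$$-\langle(A+E)x,Ja_{jl}\rangle=2^{-j}\langle f_l,x\rangle-\langle x,A^*Ja_{jl}\rangle\ge2^{-j}-h_K(A^*Ja_{jl}).$$
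Hence
$$2\alpha(A+E)\ge2^{-j}-\max_{l\le r}h_K(A^*Ja_{jl}).$$
By Markov's inequality and Lemma 4.2,
$$\mathbb P\big(\alpha(A+E)=0\big)\le r\cdot2^j\cdot4^{-j}\cdot2\|A\| .$$
Letting $j\to\infty$ shows that this probability is zero. ■

The next lemma shows that there is no third reason. Its proof is in the appendix.

**Lemma 4.4.** *Suppose that $K$ is not thin and $Q$ is not anchored. For every compact set $\mathcal C\subseteq\mathcal B(X,Y)$ there is an $A\in\mathcal B(X,Y)$ such that, for all $E\in\mathcal C$,*
$$\alpha(A+E)=\beta(A+E)=0\qquad\text{and}\qquad(A+E)(K)\text{ is dense in }Y .$$

**Theorem 4.5.** *Under Assumption 3.1, universal duality is metrically generic if and only if $K$ and $Q$ are both anchored or at least one of them is thin.*

*In every other case, each compact subset of $\mathcal B(X,Y)$ has a translate with the following property. Every operator in it admits data $(b,f)$ for which one of (2) and (3) has optimal value $0$ and the other is infeasible.*

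*Proof.* If both cones are anchored, Lemma 4.1 applies. Otherwise, by (4), we may assume that $Q$ is not anchored. Then $Q$ is not thin, by Lemma 3.7. If $K$ is thin, Lemma 4.3 applies.

Suppose that $K$ is not thin. Given a compact set $\mathcal C$, take $A$ from Lemma 4.4, and let $B\in A+\mathcal C$. Since $\beta(B)=0$, Lemma 3.3 gives a $b$ for which (2) is infeasible. Take $f=0$. As $B(K)$ is dense, the only feasible point of (3) is $y=0$. Thus $v_D=0$ and $v_P=+\infty$. In particular $\Sigma$ contains a translate of every compact set, so it is not shy. ■

**Remark 4.6.** By the second statement of the theorem, the criterion is unchanged if instances with both problems infeasible are not counted as gaps. In finite dimensions every cone is anchored, so Lemma 4.1 also recovers the metric genericness theorems of [19], without the theorem of Zalgaller used there.

### 4.2 Topological genericness of universal duality

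Theorem 4.5 shows that density cannot be deduced from a metric statement in general. We construct the perturbation directly. A singular dual sequence supplies infinitely many constraints that every point of $K$ either violates or satisfies with almost no margin. Perturbing these constraints controls all of $X$.

**Lemma 4.7.** *Let $\varepsilon>0$. If $A$ has a singular dual sequence, then $\alpha(A+E)\ge\varepsilon/8$ for some $E$ with $\|E\|\le\varepsilon$. If $A$ has a singular primal sequence, the same holds with $\beta$ in place of $\alpha$.*

*Proof.* By (4), it suffices to prove the first claim. Pass to a subsequence with $\sum_kh_K(A^*y_k)^2\le(\varepsilon/10)^2$, and then apply Lemma 2.2. With $U:X\to\ell^2$ as in (1), put
$$E=-\frac\varepsilon2HU .$$
Then $\|E\|\le\varepsilon$. Let $x\in K$ be a unit vector and let $a=(Ux)^+$, so that $\|a\|=1/\sqrt2$. We have
$$\langle Ax,Ja\rangle=\sum_ka_k\langle x,A^*y_k\rangle\le\frac\varepsilon{10}\|a\|,\qquad\langle Ex,Ja\rangle=-\frac\varepsilon2\|a\|^2 .$$
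Since $Ja\in Q$ and $\|Ja\|\le2\|a\|$, it follows that
$$h_Q\big(-(A+E)x\big)\ge\varepsilon\Big(\frac1{4\sqrt2}-\frac1{20}\Big)>\frac\varepsilon8 .\qquad■$$

**Lemma 4.8.** *Suppose that $A$ has no singular sequence of either kind. For every $\varepsilon>0$ there is a finite rank operator $E$ with $\|E\|<\varepsilon$ and $A+E\notin\Sigma$.*

*Proof.* Let $\mathcal A$ be the set of all $A+E$ with $E$ of finite rank and $\|E\|<\varepsilon$. Suppose that $\mathcal A\subseteq\Sigma$. No $B\in\mathcal A$ has a singular sequence. By Lemma 3.5(a) and (4), each has both a primal and a dual null vector. The subspace
$$L(B)=\{x\in\operatorname{lin}K\mid Bx\in Q^\perp\}$$
is finite dimensional, since an orthonormal sequence in it would be singular. Choose $B\in\mathcal A$ with $\dim L(B)$ minimal, and let $y$ be a unit dual null vector of $B$. Note that $\langle Bx,y\rangle=0$ for $x\in\operatorname{lin}K$.

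We first show that $L(B)=\{0\}$. If $z\in L(B)$ is nonzero, take $B'=B+t\,y\otimes z$, with $t>0$ so small that $B'\in\mathcal A$. For $x\in L(B')$ we have $0=\langle B'x,y\rangle=t\langle z,x\rangle$, and hence $B'x=Bx$. Thus $L(B')\subseteq L(B)\cap z^\perp$, contradicting minimality.

By Lemma 2.1, there is a $w\in K^*$ that is strictly positive on $K\setminus\operatorname{lin}K$, and a $u\in Q$ that is strictly positive on $Q^*\setminus Q^\perp$. Put
$$g=w+B^*u,\qquad B''=B-t\,y\otimes g,$$
where $t>0$ is so small that $B''\in\mathcal A$ and $t\langle y,u\rangle<1$. Let $x$ be a primal null vector of $B''$. Then
$$0\le\langle B''x,y\rangle=\langle Bx,y\rangle-t\langle g,x\rangle\le-t\langle g,x\rangle,$$
so $\langle g,x\rangle\le0$. On the other hand,
$$\langle w,x\rangle+\langle B''x,u\rangle=\big(1-t\langle y,u\rangle\big)\langle g,x\rangle .$$
Both terms on the left are nonnegative, so they vanish, and so does $\langle g,x\rangle$. It follows that $x\in\operatorname{lin}K$ and $Bx=B''x\in Q^\perp$. Hence $x\in L(B)=\{0\}$, a contradiction. ■

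**Theorem 4.9.** *Let $X$ and $Y$ be separable Hilbert spaces, and let $K\subseteq X$ and $Q\subseteq Y$ be any nonzero closed convex cones. The set of operators $A$ for which universal duality holds for $(A,K,Q)$ is open and dense in $\mathcal B(X,Y)$.*

*Proof.* Openness is part of Theorem 3.4. An operator with a singular sequence is a limit of operators outside $\Sigma$, by Lemma 4.7. So is an operator without one, by Lemma 4.8. ■

The following consequence extends the generic closedness of images of cones [6] to separable Hilbert spaces.

**Corollary 4.10.** *For all $A$ in an open dense subset of $\mathcal B(X,Y)$, both $A(K)-Q^*$ and $A^*(Q)+K^*$ are closed. For these $A$, the nonasymptotic Farkas Lemma holds for the constraints of both (2) and (3), with all right-hand sides.*

*Proof.* Let $A\notin\Sigma$. By (4) we may assume that $\alpha(A)>0$, so that $A^*(Q)+K^*=X$. Suppose that $Ax_k-q_k\to b$, with $x_k\in K$ and $q_k\in Q^*$. Then $\alpha(A)\|x_k\|\le\|Ax_k-q_k\|$, so $(x_k)$ is bounded. Any weak cluster point $x$ satisfies $x\in K$ and $Ax-b\in Q^*$. The last claim follows by separation. ■

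We can also say exactly when a perturbation of infinite rank is needed.

**Theorem 4.11.** *If $A$ has singular sequences of both kinds, then universal duality fails for every compact perturbation of $A$. Otherwise it holds for some finite rank perturbations of $A$ of arbitrarily small norm.*

*Proof.* The first claim holds because compact perturbations preserve singular sequences. For the second, Lemma 4.8 and (4) leave only the case in which $A$ has a singular dual sequence and no singular primal sequence.

Take $\delta$ and $f_1,\dots,f_r$ from Lemma 3.5(b), and any $t>0$ with $2t\sum_l\|f_l\|\le\delta$. Apply Lemma 2.2 to a singular dual sequence with $h_K(A^*y_k)<t$ for all $k$. Put
$$A'=A-t\sum_{l\le r}(He_l)\otimes f_l .$$
A unit primal null vector $x$ of $A'$ would satisfy $h_Q(-Ax)\le\delta$, and so $\langle f_l,x\rangle\ge1$ for some $l$. This gives the contradiction
$$0\le\langle A'x,y_l\rangle=\langle Ax,y_l\rangle-t\langle f_l,x\rangle<0 .$$
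By Lemma 3.5(a), $\alpha(A')>0$. ■

## 5 Applications of the genericness theorems

We first classify some familiar cones.

(a) A cone with finite-dimensional span is thin, because $s_k=0$ once $k$ exceeds that dimension.

(b) The cones $\ell^2_+$ and $L^2_+(0,1)$, the positive semidefinite Hilbert–Schmidt operators on $\ell^2$, and all infinite-dimensional closed subspaces contain orthonormal sequences. They are therefore neither anchored nor thin.

(c) The second-order cone $K_2=\{(t,x)\in\mathbb R\times\ell^2\mid\|x\|_2\le t\}$ is anchored, since $t\ge1/\sqrt2$ on its unit vectors. It is not thin, since $h_{K_2}(0,v)=\|v\|_2/\sqrt2$.

(d) The cone $K_1=\{(t,x)\in\mathbb R\times\ell^2\mid\|x\|_1\le t\}$ is thin. Indeed, a subspace of dimension $k+1$ contains a $k$-dimensional subspace of vectors $(0,v)$. An extreme point of the sup-norm unit ball of the latter has at least $k$ coordinates of modulus one. For this vector,
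$$h_{K_1}(0,v)\le\|v\|_\infty\le\|v\|_2/\sqrt k .$$

Setting $Q=Y$ in Theorems 4.5 and 4.9 gives the following.

**Corollary 5.1.** *For problems in standard form in separable Hilbert spaces, universal duality is topologically generic for every nonzero cone $K$. If $\dim Y<\infty$, it is also metrically generic for every such $K$. If $\dim Y=\infty$, it is metrically generic if and only if $K$ is thin. In that case it is metrically generic for $K_1$, but not for $K_2$ or for any cone in (b).*

As an illustration from control, let $S$ be the input–output map on $L^2(0,1)$ of a finite-dimensional, time-invariant linear system with zero initial state and no feedthrough. Consider
$$\inf\Big\{\int_0^1f(t)u(t)\,dt\ \Big|\ u\ge0,\ Su\ge b\Big\}.$$
Here $K=Q=L^2_+(0,1)$. Since $S$ is compact, it has singular sequences of both kinds. By Theorem 4.11, no choice of the system matrices gives universal duality.

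On the other hand, Lemma 4.7 gives, for each $\varepsilon>0$, an operator $E$ with $\|E\|\le\varepsilon$ and $\beta(S+E)\ge\varepsilon/8$. The perturbed problem is feasible for every $b$, and it has a multiplier in $L^2$ whenever its value is finite. A related device in optimal control is Lavrentiev regularization, which adds a small multiple of the identity to a compact control-to-state map [14]. Theorem 4.9 shows that removing duality gaps by a small perturbation requires neither compactness nor a pointwise order.

## 6 The hypotheses on the spaces

If either hypothesis on the spaces is dropped from Theorem 4.9, universal duality can fail for *every* operator. Both examples below are in standard form.

**Proposition 6.1.** *Let $X=\ell^p$ and $Y=\ell^q$ with $1<q<p<\infty$, let $K=\ell^p_+$, and pose the dual problem in the dual spaces. Then universal duality fails for every bounded operator $A$.*

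*Proof.* By Pitt's theorem [12, Proposition 2.c.3], $A$ is compact. It is therefore not onto, so the primal is infeasible for some $b$. Also $\|Ae_k\|\to0$. Choose $k_1<k_2<\cdots$ with $\|Ae_{k_j}\|\le4^{-j}$, and put $f=-\sum_j2^{-j}e_{k_j}$. For any $y$, the $k_j$-th coordinate of $f-A^*y$ is negative when $j$ is large. So the dual is infeasible as well. ■

**Proposition 6.2.** *There are nonseparable Hilbert spaces $X$ and $Y$ and a pointed cone $K\subseteq X$ such that universal duality fails for every $A\in\mathcal B(X,Y)$.*

*Proof.* Let $Y$ have Hilbert dimension $\aleph_1$, let $\Gamma$ be a set of cardinality $\aleph_2$, and put
$$X=\bigoplus_{j\ge1}\big(\mathbb R\times\ell^2(\Gamma)\big),\qquad K=\{(t_j,x_j)_j\in X\mid\|x_j\|_1\le j\,t_j\text{ for all }j\}.$$
The proof of Theorem 3.4 does not use separability, so it suffices to show that $\alpha(A)=\beta(A)=0$.

The range of $A^*$ is supported on at most $\aleph_1$ coordinates. Hence, in each summand $j$, the operator $A$ annihilates some basis vector $(0,e_\gamma)$. The vector $(1/j,e_\gamma)$ of that summand lies in $K$, and its image has norm at most $\|A\|/j$. Thus $\alpha(A)=0$.

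By transfinite induction, choose $\aleph_1$ orthonormal vectors $y_\xi$ such that the $A^*y_\xi$ have disjoint supports and vanish on all coordinates $t_j$. This is possible because each step imposes only countably many orthogonality conditions. Fix $\eta>0$. For some $j_0$, infinitely many of the $A^*y_\xi$ have a component of norm at most $\eta$ in the summands $j>j_0$. Let $y$ be the sum of $n$ of the corresponding $y_\xi$, divided by $\sqrt n$. Then $\|y\|=1$ and
$$h_K(A^*y)\le\eta+\frac{\|A\|}{\sqrt n}\sum_{j\le j_0}j .$$
Letting $n\to\infty$ and then $\eta\to0$ gives $\beta(A)=0$. ■

## 7 Conclusions

In separable Hilbert spaces, the two genericness theorems of [19] have different fates. Universal duality holds on an open dense set of operators for all nonzero closed convex cones, with or without interior. It is prevalent exactly when both cones are anchored or one is thin. For linear, second-order cone and semidefinite programs with infinitely many variables and equality constraints, the operators admitting a duality gap are thus nowhere dense, yet they contain a translate of every compact set.

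These results allow arbitrary bounded perturbations, and Theorem 4.11 shows when compact ones suffice. They do not let one choose in general which of $\alpha$ and $\beta$ becomes positive. The gaps exhibited in Theorem 4.5 are infinite. We have not determined for which cones the operators admitting a *finite* nonzero gap form a shy set.

## A Appendix: Proof of Lemma 4.4

The operator $A$ must do two things for every $E\in\mathcal C$. It must make $A+E$ nearly vanish in some dual directions, while the equation $(A+E)x=0$ remains exactly solvable in $K\setminus\{0\}$. We obtain exact solvability by a Neumann series in a weighted norm.

**Constants.** Since $K$ is not thin, there is a $c\in(0,1)$ with $s_k(K)>2c$ for all $k$. Given $k$ and a finite-dimensional subspace $W\subseteq X$, we can therefore find a $k$-dimensional subspace $V\perp W$ on which $h_K(v)\ge2c\|v\|$. Take a finite $c$-net of the unit sphere of $V$, and for each of its points a maximizer in the definition of $h_K$. This gives a finite set $Z\subseteq K\cap B_X$ with $\max_{z\in Z}\langle v,z\rangle\ge c\|v\|$ on $V$. Equivalently,
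$$P_V(\operatorname{conv}Z)\supseteq cB_V.\tag{A-1}$$

We may assume that $\mathcal C$ is nonempty. Let $(E_j)$ be a sequence in $\mathcal C$ that has every element of $\mathcal C$ as a cluster point. Put
$$M=1+\max_{E\in\mathcal C}\|E\|,\qquad\Lambda=1+\frac4c>5,\qquad R=\frac{20M\Lambda}c .$$
Fix a unit vector $x_0\in K$ and an orthonormal basis of $Y$. Note that $Y$ is infinite dimensional, since $Q$ is not anchored.

**The inductive construction.** Start with $F_0=\{0\}\subseteq Y$ and $Z_0=\{x_0\}$. Stage $s=1,2,\dots$ has three steps.

1. Choose a finite-dimensional subspace $Y_s\perp F_{s-1}$ such that $F_{s-1}\oplus Y_s$ contains the $s$-th basis vector of $Y$, and
$$\operatorname{dist}(Ez,F_{s-1}\oplus Y_s)\le\Lambda^{-2s}\qquad(E\in\mathcal C,\ z\in\operatorname{conv}Z_{s-1}).\tag{A-2}$$
This is possible because these vectors $Ez$ form a compact set.

2. If $s$ is odd, put $F_s=F_{s-1}\oplus Y_s$. If $s=2j$, choose a unit vector $p_j\perp F_{s-1}\oplus Y_s$ with
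$$\operatorname{dist}(p_j,Q)\le1/j,\qquad|\langle E_j^*p_j,E_i^*p_i\rangle|\le2^{-j}\quad(i<j),\tag{A-3}$$
and put $F_s=F_{s-1}\oplus Y_s\oplus\mathbb Rp_j$. To obtain $p_j$, take a late term of a weakly null unit sequence in $Q$, project it onto $(F_{s-1}\oplus Y_s)^\perp$, and normalize.

3. Choose a subspace $V_s\subseteq X$ of dimension $\dim Y_s+1$ that is orthogonal to $Z_{s-1}$ and to $V_1,\dots,V_{s-1}$. Choose it together with a finite set $Z_s$, where $Z_{s-1}\subseteq Z_s\subseteq K\cap B_X$, so that $(V_s,Z_s)$ satisfies (A-1).

**The operator.** The space $Y$ is the orthogonal sum of the subspaces $Y_j\oplus\mathbb Rp_j$. Pick a unit vector $v_j\in V_j$. Let $T_j:V_j\to Y_j\oplus\mathbb Rp_j$ be a linear bijection that sends $v_j$ to $\Lambda^{-j}p_j$ and maps $V_j\cap v_j^\perp$ isometrically onto $Y_j$. Define, as strongly convergent sums,
$$T=\sum_jT_jP_{V_j},\qquad G=\sum_jp_j\otimes E_j^*p_j,\qquad A=RT-G .$$
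The operator $T$ is a contraction. The operator $G$ is bounded because, by (A-3), the Gram matrix of the vectors $E_j^*p_j$ has bounded absolute row sums.

From now on, fix $E\in\mathcal C$.

**Proof that $\beta(A+E)=0$.** We have
$$(A+E)^*p_j=R\Lambda^{-j}v_j+(E-E_j)^*p_j .$$
This tends to zero along a subsequence for which $E_j\to E$. Since $\operatorname{dist}(p_j,Q)\to0$, it follows that $\beta(A+E)=0$.

**A weighted estimate.** For $b\in Y$ with components $b_j\in Y_j\oplus\mathbb Rp_j$, let
$$\|b\|_*=\sum_j\Lambda^j\|T_j^{-1}b_j\|\in[0,\infty].$$
This function is subadditive over norm convergent series, and
$$\|b\|\le\|b\|_*\le\sum_s\Lambda^s\|P_{Y_s}b\|+\sum_i\Lambda^{2i}|\langle b,p_i\rangle| .\tag{A-4}$$
On the right of (A-4), each direction created at stage $s$ has weight $\Lambda^s$. This is why $p_i$ was delayed until stage $2i$.

Let $z\in\operatorname{conv}Z_j$ with $j\ge0$, and apply (A-4) to $b=(E-G)z$. Then
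$$P_{Y_s}b=P_{Y_s}Ez,\qquad\langle b,p_i\rangle=\langle(E-E_i)z,p_i\rangle .$$
Thus stage $s$ contributes at most $3M\Lambda^s$. If $s\ge j+2$, then $z\in\operatorname{conv}Z_{s-2}$, and the directions created at stage $s$ are orthogonal to $F_{s-1}$. By (A-2) for stage $s-1$, the contribution is then at most $3\Lambda^s\Lambda^{-2(s-1)}$. Summing over $s$, we obtain
$$\|(E-G)z\|_*\le3M\sum_{s=1}^{j+1}\Lambda^s+3\sum_{s\ge2}\Lambda^{2-s}\le5M\Lambda^{j+1}=\frac{cR}4\Lambda^j.\tag{A-5}$$

Now let $j\ge1$. Since $z\perp V_i$ for $i>j$,
$$\|Tz-T_jP_{V_j}z\|_*=\sum_{i<j}\Lambda^i\|P_{V_i}z\|\le\frac{\Lambda^j}{\Lambda-1}=\frac c4\Lambda^j .$$
Put $B=(A+E)/R=T+(E-G)/R$. The last two estimates give
$$\|Bz-T_jP_{V_j}z\|_*\le\frac c2\Lambda^j\qquad(z\in\operatorname{conv}Z_j,\ j\ge1).\tag{A-6}$$

**Solving $Bx=b$ in $K$.** Let $\|b\|_*<\infty$, and put $\xi_j=T_j^{-1}b_j$. By (A-1), there is a $z_j\in\operatorname{conv}Z_j$ with $\|\xi_j\|P_{V_j}z_j=c\,\xi_j$. The vector
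$$x=\frac1c\sum_j\|\xi_j\|z_j$$
lies in $K$. Since $c\Lambda>4$, and by (A-6), it satisfies
$$\|x\|\le\tfrac14\|b\|_*,\qquad\|b-Bx\|_*\le\tfrac12\|b\|_* .$$
Repeat the construction with the residual $b-Bx$ in place of $b$, continue indefinitely, and add the resulting vectors. This yields an $x\in K$ with
$$Bx=b,\qquad\|x\|\le\tfrac12\|b\|_* .\tag{A-7}$$
The vectors $b$ with $\|b\|_*<\infty$ are dense in $Y$. Hence $(A+E)(K)$ is dense.

**Proof that $\alpha(A+E)=0$.** Since $x_0\perp V_j$ for all $j$, we have $Tx_0=0$. So (A-5) with $j=0$ gives $\|Bx_0\|_*\le c/4$. Applying (A-7) to $b=-Bx_0$, we find an $x\in K$ with $\|x\|\le1/8$ and $B(x_0+x)=0$. Thus $x_0+x$ is a nonzero vector of $K$ in the kernel of $A+E$, and $\alpha(A+E)=0$. ■

## References

[1] Dennis Amelunxen and Peter Bürgisser. Probabilistic analysis of the Grassmann condition number. *Found. Comput. Math.*, 15:3–51, 2015.

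[2] Dennis Amelunxen and Martin Lotz. Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016, 2014.

[3] Edward J. Anderson and Peter Nash. *Linear Programming in Infinite-Dimensional Spaces*. Wiley, 1987.

[4] Jonathan M. Borwein and Adrian S. Lewis. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. *Math. Programming*, 57:15–48, 1992.

[5] Jonathan M. Borwein, Yves Lucet, and Boris Mordukhovich. Compactly epi-Lipschitzian convex sets and functions in normed spaces. *J. Convex Anal.*, 7:375–393, 2000.

[6] Jonathan M. Borwein and Warren B. Moors. Stability of closedness of convex cones under linear mappings. *J. Convex Anal.*, 16:699–705, 2009.

[7] Jens Peter Reus Christensen. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.*, 13:255–260, 1972.

[8] Mirjam Dür, Bolor Jargalsaikhan, and Georg Still. Genericity results in linear conic programming—a tour d'horizon. *Math. Oper. Res.*, 42:77–94, 2017.

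[9] Paul R. Halmos. *A Hilbert Space Problem Book*, second edition. Springer, 1982.

[10] Brian R. Hunt, Tim Sauer, and James A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27:217–238, 1992.

[11] P. D. Khanh, V. V. H. Khoa, and T. H. Mo. Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390, 2026.

[12] Joram Lindenstrauss and Lior Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

[13] Eva Matoušková. Convexity and Haar null sets. *Proc. Amer. Math. Soc.*, 125:1793–1799, 1997.

[14] Christian Meyer, Arnd Rösch, and Fredi Tröltzsch. Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, 33:209–228, 2006.

[15] Vitali D. Milman and Gideon Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, volume 1200 of *Lecture Notes in Mathematics*. Springer, 1986.

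[16] Camille Pouchol, Emmanuel Trélat, and Christophe Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel–Rockafellar duality. arXiv:2603.11859, 2026.

[17] James Renegar. Linear programming, complexity theory and elementary functional analysis. *Math. Programming*, 70:279–351, 1995.

[18] Stephen M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.*, 1:130–143, 1976.

[19] Simon P. Schurr, André L. Tits, and Dianne P. O'Leary. Universal duality in conic convex optimization. *Math. Programming*, 109:69–88, 2007.

[20] Constantin Zălinescu. On the duality gap and Gale's example in conic linear programming. arXiv:2205.12631, 2022.
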